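# Exact Fuel Costs for Illumination-Constrained Satellite Inspection under Clohessy–Wiltshire Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the fuel that a deputy spacecraft needs to observe every surface point of a chief satellite while that point is sunlit. The motion obeys the Clohessy–Wiltshire equations with mean motion $n$. Impulses are allowed, and the deputy may choose its initial state and starting time. The chief is smooth, convex, fixed in Hill's frame, and extends a distance $h$ to each side of the orbital plane.

When the Sun lies in that plane, no coasting trajectory completes the inspection. The infimal $\Delta v$, as the keep-in radius tends to infinity, is obtained in closed form for every mission duration. It diverges at half an orbit, has a plateau at $4nh$, and equals $2nh$ from one and a half orbits onward. If each point must be tracked for a dwell time $t_d$ with $0<nt_d\le\pi/6$, the minimum is $2nh\sec(nt_d)$, given two orbits and an explicit keep-in radius. One impulse attains it.

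The planar Sun is shown to be a singular case. For a spherical chief, zero dwell time, at least three orbits, and a fixed, sufficiently large keep-in radius, the cost tends to $(2+\pi)nh$ as the elevation of the Sun tends to zero.

## I. Introduction

A deputy spacecraft that inspects a chief satellite with a camera can use a feature only while the feature is both illuminated and visible. Since propellant is limited, inspection planners rely on natural relative motion wherever possible. It is therefore useful to know when natural motion suffices, and how much fuel is unavoidable when it does not.

One approach to inspection selects passive relative orbits using an information metric and computes fuel-optimal transfers between them [1]. In [2], this approach is combined with a learned measure of image quality. The transfers are optimized for the selected orbits, which gives no lower bound on the cost of the whole task. In [3], reinforcement learning is applied to a spherical chief lit by a Sun that rotates in the orbital plane. The trained policies inspect nearly all points in slightly more than half an orbit, but their distance from optimality is not quantified.

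Ogri et al. [4] use the same Sun model and add a requirement that comes from estimation: a feature must stay in view for a minimum dwell time, so that a distance observer can reduce its error. They steer the deputy toward uninspected illuminated points under keep-out and keep-in constraints. The fuel price of illumination and dwell time is not examined.

Exact results are available for related problems. Minimum-fuel transfers between prescribed states are characterized by the primer vector and its dual formulation [5], [6]. Cross-track fuel is known to be measured by distance in the plane of the relative inclination vector [7], a fact used for observation scheduling in [8]. In geometry, shortest inspection curves are known for a disk [9]–[11] and, among closed curves, for a sphere [12]. Partial inspection of a disk is studied in [13]. These geometric problems involve neither orbital dynamics nor a moving light source.

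This paper starts from a resonance in the model of [3], [4]. The Sun circles Hill's frame at exactly the frequency of the cross-track oscillation. A coasting deputy is therefore below the orbital plane during the same half of every solar day, and it misses the features near the upper pole that are lit during that half.

The cost of breaking this resonance is computed as a function of the mission duration (Theorem 1) and of the dwell time (Theorem 2). Theorem 3 treats a Sun outside the orbital plane. The lower bounds use the duality of [5], [6] and the distance interpretation of [7]. The additional difficulty is that no waypoint is prescribed, so the bounds must hold for all choices of viewing times and positions. No earlier lower bound on the fuel for complete illuminated inspection is known to the author.

## II. Problem Formulation

### A. Model of the chief satellite

**Assumption 1.** The chief is a compact convex body with continuously differentiable boundary. It is fixed in Hill's frame and contains the origin in its interior. Its cross-track coordinate ranges over $[-h,h]$. The keep-out radius $r_{\min}$ exceeds the distance from the origin to every point of the chief. At all ranges of at least $r_{\min}$, the camera keeps the whole chief in its field of view.

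Length is measured in units of $h$ and time in units of $1/n$. One orbit then lasts $2\pi$, and $\Delta v$ is measured in units of $nh$. Throughout, "the sphere" means the unit sphere centered at the origin.

### B. Relative dynamics and Sun dynamics

Let $p=(x,y,z)$ be the position of the deputy, with the along-track axis reversed so that the Sun turns counterclockwise. The Clohessy–Wiltshire equations [14] become

$$\ddot x=3x-2\dot y+u_x,\qquad \ddot y=2\dot x+u_y,\qquad \ddot z=-z+u_z. \tag{1}$$

The control $u$ is a finite vector measure on a compact time interval $I$, so both continuous thrust and impulses are allowed. The cost $J$ is the total variation of $u$ in either the 1-norm or the 2-norm. The results are the same for both. Let $e(t)=(\cos t,\sin t)$, and call $t$ modulo $2\pi$ the *phase*.

**Assumption 2.** The direction of the Sun is $u_s(t)=(e(t),0)$, and there are no eclipses.

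### C. Feature tracking and inspection objective

Every surface point is a feature. Write its outward unit normal as $\nu=(\eta e(\varphi),\nu_z)$ with $\eta\ge0$. Let $H$ be the support function of the chief, and let $\rho$ be the largest distance from the $z$-axis to a point of the chief. Then

$$H(\nu)\le|\nu_z|+\rho\eta,\qquad H(0,0,\pm1)=1. \tag{2}$$

A feature is *tracked* at time $t$ if it is lit and visible, that is,

$$\nu\cdot u_s(t)\ge0\quad\text{and}\quad \nu\cdot p(t)\ge H(\nu). \tag{3}$$

For the sphere, the second inequality is the perception cone of [3]. Every unit vector is the normal of some feature.

**Definition 1.** A trajectory is a *$\tau$-inspection* if every feature that is lit at some phase is tracked throughout a closed subinterval of $I$ of length $\tau\ge0$. The value $V(T,\tau,R)$ is the infimum of $J$ over all $\tau$-inspections with $|I|\le T$ and $r_{\min}\le\|p(t)\|\le R$ on $I$. The initial state and the starting time are free, and $\inf\emptyset=\infty$.

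**Remark 1.** The cost of reaching the initial state is not included in $V$, and (3) accepts grazing light and grazing views. Prescribing the initial state, bounding the thrust, or tightening (3) for the same set of features can only increase the cost. The lower bounds below therefore also hold under those restrictions.

## III. Necessary Conditions Imposed by Illumination

Define the disjoint compact sets
$$P=\{t\in I: z(t)\ge1\},\qquad N=\{t\in I:z(t)\le-1\}.$$

**Lemma 1.** If Assumptions 1 and 2 hold, then for any $\tau$-inspection and any $\varphi$, each of $P$ and $N$ contains a closed interval of length $\tau$ on which $\cos(t-\varphi)\ge0$.

*Proof.* Consider the normals $(\eta e(\varphi),\pm\sqrt{1-\eta^2})$ as $\eta\downarrow0$. Each is tracked on an interval of length $\tau$ on which $\cos(t-\varphi)\ge0$. A subsequence of these intervals converges. Passing to the limit in (3) and using (2) gives $\pm z\ge1$ on the limit interval. ∎

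To convert this condition into a fuel bound, let $t_1<\dots<t_m$ belong to $P\cup N$. Set $\varepsilon_i=1$ if $t_i\in P$ and $\varepsilon_i=-1$ if $t_i\in N$. A *kernel* with these knots is a continuous function $k$ such that

- $k$ vanishes outside $(t_1,t_m)$;
- $\ddot k+k=0$ between consecutive knots;
- the slope jumps $\lambda_i=\dot k(t_i+)-\dot k(t_i-)$ satisfy $\varepsilon_i\lambda_i\ge0$.

Its *weight* is $\Lambda(k)=\sum|\lambda_i|$. Two integrations by parts give

$$\Lambda(k)\le\sum_i\lambda_iz(t_i)=\int k\,\mathrm du_z. \tag{4}$$

In particular, $J\ge\Lambda(k)$ whenever $|k|\le1$.

**Lemma 2.** If two or three times $t_1<\dots<t_m$ in $P\cup N$ satisfy $\sum\mu_i\varepsilon_ie(t_i)=0$ with all $\mu_i>0$, then a cost of at least $2$ is incurred in the open interval $(t_1,t_m)$.

*Proof.* Normalize so that $\sum\mu_i=2$. The triangle inequality gives $\mu_i\le1$. The function
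$$k(s)=\sum_{t_i<s}\varepsilon_i\mu_i\sin(s-t_i)$$
is a kernel of weight $2$. It equals $\varepsilon_1\mu_1\sin(s-t_1)$ between the first two knots and $\varepsilon_m\mu_m\sin(t_m-s)$ between the last two. Hence $|k|\le1$, and (4) applies. ∎

By Lemma 1, the compact set $e(P)$ meets every closed half circle, so its convex hull contains the origin. By Carathéodory's theorem, $P$ contains a minimal set of two or three times that satisfies Lemma 2. Call such a set a *witness*. The set $N$ also has a witness. In particular,

$$J\ge2\quad\text{for every inspection, of any duration.} \tag{5}$$

For a three-point witness with consecutive steps $\ell$ and $\ell'$, the coefficients $\mu_i$ are proportional to $\sin\ell'$, $-\sin(\ell+\ell')$, and $\sin\ell$. These three numbers must have the same sign. If $|I|<3\pi$, every witness is therefore of one of two types.

- A *short* witness has steps of at most $\pi$ and spans at least $\pi$. This includes a pair of times $\pi$ apart.
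- A *long* witness has three points and both steps in $(\pi,2\pi)$.

The kernel of a short witness has constant sign. Let $U_+$ and $U_-$ be the masses of the positive and negative parts of $u_z$. Then (4) gives

$$U_+\ge2\ \text{ if $P$ has a short witness},\qquad U_-\ge2\ \text{ if $N$ has a short witness}. \tag{6}$$

The next section combines the two witnesses to obtain the exact cost for each duration.

## IV. Analysis of the Trade-off Between Time and Fuel

For $0\le\xi<\pi$, define

$$\sigma(\xi)=\sin\big(\min\{\xi,\pi/2\}\big),\qquad W(\xi)=2\sqrt{1+\sigma(\xi)}+\sigma(\xi)\tan\frac\xi2 .$$

The function $W$ is increasing. It starts at $W(0)=2$ and equals $4$ at $\xi_c=2\arctan(4-2\sqrt2)$. Let $T_c=3\pi-\xi_c\approx7.696$, and define

$$F(T)=\begin{cases}
\infty, & T\le\pi,\\
4/\sin(T-\pi), & \pi<T\le 3\pi/2,\\
4, & 3\pi/2\le T\le T_c,\\
2\sqrt2+\cot(T/2), & T_c\le T\le 5\pi/2,\\
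1+\cos T+2\sqrt{1+\sin T}, & 5\pi/2\le T\le3\pi,\\
2, & T\ge3\pi.
\end{cases} \tag{7}$$

For $2\pi<T\le3\pi$, this reads $F(T)=\min\{4,W(3\pi-T)\}$. Two lemmas prepare the analysis. The first is used for the lower bound and the second for the constructions.

**Lemma 3.** If $d_1,d_2\ge0$ and $d_1+d_2<\pi$, then
$$G:=2\sqrt{(1+\sigma(d_1))(1+\sigma(d_2))}+\sum_{i=1}^2\sigma(d_i)\tan\frac{d_i}2\ \ge\ \min\{4,W(d_1+d_2)\}.$$

*Proof.* Let $d_1\ge d_2$ and $\Sigma=d_1+d_2$. If $d_1\le\pi/2$, then
$$G=2+2\sin\frac\Sigma2+2\Big(1-\cos\frac\Sigma2\Big)\cos\frac{d_1-d_2}2 .$$
Moving $d_1$ and $d_2$ apart with $\Sigma$ fixed does not increase $G$. Do so until either $d_2=0$, where $G=W(\Sigma)$, or $d_1=\pi/2$.

It remains to treat $d_1\ge\pi/2$, and it can be assumed that $G<4$. Here
$$G=f(d_2)+\tan\frac{d_1}2,\qquad f(d)=2\sqrt{2(1+\sin d)}+1-\cos d .$$
The bound $G<4$ forces $\tan(d_1/2)<1.172$ and $\sin d_2<1/8$. Hence $\tan(d_2/2)<0.063$ and $\tan(\Sigma/2)<1.34$.

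For $d\in[0,d_2]$, the derivative of $\tan((d_1+d)/2)$ is thus less than $1.4$, while
$$f'(d)=\sqrt{2(1-\sin d)}+\sin d\ge\sqrt2 .$$
Therefore $G\ge f(0)+\tan(\Sigma/2)=W(\Sigma)$. ∎

For any constant $\alpha$, the ellipse $q(t)=(\cos(t+\alpha),2\sin(t+\alpha))$ is an unforced in-plane solution of (1). Say that a time $t$ *serves* a unit vector $v\in\mathbb R^2$ if $v\cdot e(t)\ge0$ and $v\cdot q(t)\ge0$.

**Lemma 4.** Let Assumptions 1 and 2 hold, and let $z$ be a cross-track motion on $I$ of cost $J_0$. Suppose there is $c_0>0$ such that, for every unit vector $v$,

1. some time in $P$ and some time in $N$ serve $v$, and
2. some $t\in I$ has $v\cdot e(t)\ge0$ and $v\cdot q(t)\ge c_0$.

Then, for every $\epsilon>0$ and all sufficiently large $A$, the trajectory $p=(Aq,(1+\epsilon)z)$ is a $0$-inspection of cost $(1+\epsilon)J_0$ with $\|p\|\ge r_{\min}$.

*Proof.* Choose $\eta_0\in(0,1)$ with $\epsilon\sqrt{1-\eta_0^2}\ge\rho\eta_0$.

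For a feature with $\eta\le\eta_0$, take a time that serves $e(\varphi)$, in $P$ if $\nu_z>0$ and in $N$ otherwise. The feature is then lit, and by (2),
$$\nu\cdot p\ge(1+\epsilon)|\nu_z|\ge H(\nu).$$

For a feature with $\eta>\eta_0$, condition 2 gives a lit time at which $\nu\cdot p\ge A\eta_0c_0-(1+\epsilon)\max|z|$. This exceeds $\max H$ for large $A$. Finally, $\|p\|\ge A$. ∎

The following theorem is the main result.

**Theorem 1.** If Assumptions 1 and 2 hold, then $V(T,0,R)\ge F(T)$ for all $T$ and $R$, and
$$\lim_{R\to\infty}V(T,0,R)=F(T).$$
For $T>\pi$, the limit is approached by trajectories that use at most two impulses, both cross-track.

*Proof.* Steps 1–3 prove the lower bound, and Steps 4–5 construct the trajectories.

**Step 1: Immediate bounds.** For $T\ge3\pi$, the bound is (5). For $T\le2\pi$, both witnesses are short, and (6) gives $J\ge4$. For $T\le\pi$, each witness would have to consist of the two endpoints of $I$. This contradicts $P\cap N=\emptyset$, so no inspection exists.

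**Step 2: $T=\pi+\delta$ with $0<\delta<\pi/2$.** The scalar equation for $z$ is invariant under time shifts, so let $I\subseteq[0,T]$. Let $k_P$ and $-k_N$ be the kernels of the two short witnesses, where $k_P,k_N\ge0$. By (4),
$$4\le\int(k_P-k_N)\,\mathrm du_z .$$
It suffices to show that $|k_P(s)-k_N(s)|\le\sin\delta$. By symmetry, only $s\le T/2$ needs to be considered.

Let $k$ be either function, with first knot $t_1\le\delta$ and last knot $t_m\ge\pi$. The two expressions in the proof of Lemma 2 give
$$0\le k(s)\le\sigma(s).$$
For the second expression, this uses $\pi-s\le t_m-s\le\pi$. The claim follows for $s\le\delta$.

Now let $\delta<s\le T/2$. Let $\zeta$ equal $1$ at $t_1$, $s$, and $t_m$, and be unforced in between. Both subintervals are shorter than $\pi$, so $\zeta\ge1$ on $[t_1,t_m]$. The only impulse of $\zeta$ is $\tan\frac{s-t_1}2+\tan\frac{t_m-s}2$, applied at $s$. Using (4) with $\zeta$ in place of $z$ yields
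$$k(s)\ge\frac{2}{\tan\frac s2+\tan\frac{T-s}2}=\sin s-(1+\cos s)\tan\frac\delta2 .$$

For $s\le\pi/2$, the upper and lower bounds on $k(s)$ differ by at most $(1+\cos\delta)\tan(\delta/2)=\sin\delta$. On $[\pi/2,T/2]$, the upper bound is constant and the lower bound increases. Hence $J\ge4/\sin\delta$.

**Step 3: $T=3\pi-\xi$ with $0<\xi<\pi$.** If both witnesses are short, then $J\ge4$. Otherwise, after changing the sign of $z$ if necessary and shifting time, $N$ has a long witness
$$-\pi-x_1,\quad 0,\quad \pi+x_2,$$
where $x_1,x_2>0$ and $\xi':=\pi-x_1-x_2\ge\xi$. Time may also be reversed. There are four cases.

*Case A: the witness of $P$ is long.* Its middle time $D$ is nonzero, so assume $D>0$. Write its last time as $D+\pi+x_3$ with $x_3>0$. Then $x_1+D+x_3<\pi$. Define
$$k(s)=\begin{cases}\sin(s+x_1), & -\pi-x_1\le s\le0,\\[2pt] \dfrac{\sin x_1\sin(D-s)-\sin x_3\sin s}{\sin D}, & 0\le s\le D,\\[6pt] \sin(D+\pi+x_3-s), & D\le s\le D+\pi+x_3.\end{cases}$$

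On $[0,D]$, $k$ is a difference of two terms that lie in $[0,1]$. This is clear for $D\le\pi/2$. For $D>\pi/2$, it follows from $\sin x_1,\sin x_3\le\sin D$. Thus $|k|\le1$.

The four slope jumps are
$$-1,\quad-\frac{\sin(x_1+D)+\sin x_3}{\sin D},\quad\frac{\sin(x_3+D)+\sin x_1}{\sin D},\quad1,$$
so $k$ is a kernel. Since $\sin D\le\sin(x_i+D)+\sin x_i$ for $i=1,3$, its weight is at least $4$. Hence $J\ge4$.

*Case B: the witness of $P$ is short and lies on one side of $0$.* Assume that its first time is $D>0$. Its last time is at least $D+\pi$, so $x_1+D<\pi$.

The times $-\pi-x_1$, $0$, $D$ have signed directions $e(-x_1)$, $-e(0)$, $e(D)$, which satisfy the hypothesis of Lemma 2. A cost of $2$ is therefore incurred before $D$. The witness of $P$ forces a further cost of $2$ after $D$, so $J\ge4$.

*Case C: the witness of $P$ is short and $\max\{x_1,x_2\}\ge\pi/2$.* Assume $x_2\ge\pi/2$, and let $r=\sin x_1/\sin x_2<1$. Set $k(s)=\sin(s+x_1)$ on $[-\pi-x_1,0]$ and $k(s)=r\sin(x_2-s)$ on $[0,\pi+x_2]$.

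This is a kernel with $-1\le k\le r$ and weight $\Lambda=1+\cos x_1+r(1+\cos x_2)$. Thus $rU_++U_-\ge\Lambda$. Together with $U_+\ge2$, this gives
$$J\ge\Lambda+2(1-r)=3-\cos\xi'+\sin\xi'\tan\frac{x_2}2\ge3-\cos\xi'+\sin\xi'.$$
Since $\xi'<\pi/2$ and $2\sqrt{1+\sin\xi'}\le2+\sin\xi'$, it follows that $J\ge W(\xi')\ge W(\xi)$.

*Case D: the witness of $P$ is short, it has times on both sides of $0$, and $x_1,x_2<\pi/2$.* There are consecutive witness times $-a<0<b$ with $a+b\le\pi$. Let $d_1=\max\{a-x_1,0\}$ and $d_2=\max\{b-x_2,0\}$.

For $s\ge0$, write $x=x_2$ and $d=d_2$. Let $k$ be unforced between the prescribed values
$$k(0)=1,\qquad k(b)=-\sigma(d),\qquad k(\pi+x)=0,$$
and take $k=0$ after $b$ if $d=0$. For $d>0$, this gives $k(s)=-\sigma(d)\sin(\pi+x-s)/\sin d$ on $[b,\pi+x]$. That function lies in $[-1,0]$, and its slope jump at $\pi+x$ is negative. On $[0,b]$ there are three possibilities.

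- If $d=0$, then $b<\pi/2$ and $k(s)=\sin(b-s)/\sin b$.
- If $0<d\le\pi/2$, then $k(s)=\sin(x-s)+(1-\sin x)\sin(b-s)/\sin b\ge-1$. Also $\dot k(0+)=-(\sin d+\cos b)/\sin b<0$, because $b<\pi/2+d$. Hence $k(s)=\cos s+\dot k(0+)\sin s\le1$.
- If $d>\pi/2$, then $k(s)=\sin(b/2-s)/\sin(b/2)$.

In each instance, $|k|\le1$, $\dot k(0+)<0$, and the slope jump at $b$ is positive. Adding $-\dot k(0+)$ to the absolute jumps at $b$ and $\pi+x$ gives
$$\Phi(b,x)=(1+\sigma(d))\cot\frac b2+\sigma(d)\tan\frac d2 .$$
The mirrored construction for $s\le0$ completes a kernel. Therefore
$$J\ge\Phi(a,x_1)+\Phi(b,x_2).$$

For $b\le\pi/2$, $\Phi(b,x)$ equals $\cot(b/2)$ when $b\le x$, and $1+\cos x+(1-\sin x)\cot(b/2)$ when $b\ge x$. It is thus decreasing in $b$ on $(0,\pi/2]$. Increase whichever of $a,b$ are below $\pi/2$, without passing $\pi/2$, until $a+b=\pi$. The lower bound on $J$ remains valid.

With $d_1$ and $d_2$ updated accordingly, $\xi'\le d_1+d_2<\pi$. Since now $\cot(a/2)\cot(b/2)=1$, the arithmetic–geometric mean inequality gives $J\ge G$. Lemma 3 then yields $J\ge\min\{4,W(\xi)\}$, which completes the lower bound.

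**Step 4: Construction for $\pi<T\le T_c$.** Let $\delta=\min\{T-\pi,\pi/2\}$. There is a continuous $\pi$-periodic function $\alpha(t)$ for which $(\cos(t+\alpha(t)),2\sin(t+\alpha(t)))$ is a positive multiple of $e(t)$. The difference $\alpha(t+\delta)-\alpha(t)$ has zero mean, so it vanishes at some $t_0$.

With $\alpha=\alpha(t_0)$, the ellipse $q$ points toward the Sun at each of the times
$$t_0,\quad t_0+\delta,\quad t_0+\pi,\quad t_0+\pi+\delta.$$
Let $z$ take the values $-1,1,-1,1$ at these times and be unforced in between. An unforced arc from $\mp1$ to $\pm1$ of duration $\ell<\pi$ has velocity $\pm\cot(\ell/2)$ at both ends. The two interior impulses therefore each have magnitude $\cot(\delta/2)+\tan(\delta/2)=2/\sin\delta$.

Each of $P$ and $N$ contains two antipodal phases at which $q$ points toward the Sun. Lemma 4 applies with $c_0=\sin(\delta/2)$ and $J_0=4/\sin\delta=F(T)$.

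**Step 5: Construction for $T\ge T_c$.** Let
$$\xi=\max\{3\pi-T,0\},\qquad c=\sqrt{1+\sigma(\xi)},\qquad b=2\operatorname{arccot}c\le\pi/2,$$
and take $I=[\xi-2\pi,\pi]$. Prescribe $z(-\pi)=1$, $z(-b)=-1$, and $z(0)=1$, with $z$ unforced on $(-\pi,-b)$ and on $(-b,\pi]$. Then $z(\pi)=-1$, the impulse at $-b$ is $c+1/c$, and $\dot z(-\pi+)=-1/c$.

Unforced backward continuation would give $z(\xi-2\pi)=-\cos\xi+(\sin\xi)/c$. Insert a negative impulse of magnitude $\sigma(\xi)(\tan(\xi/2)+1/c)$ at the time $\xi-2\pi+\min\{\pi/2,\pi-\xi\}\le-\pi$. This changes the initial value to $z(\xi-2\pi)=-1$. The total cost is
$$c+\frac{1+\sigma(\xi)}c+\sigma(\xi)\tan\frac\xi2=W(\xi)=F(T).$$

Take $q(t)=(\cos t,2\sin t)$. Every phase occurs in $I$, and $e(t)\cdot q(t)\ge1$, so condition 2 of Lemma 4 holds. Every $v=(v_1,v_2)$ is served by one of the times $0,-\pi\in P$.

For $N$, the time $\pi$ serves $v$ if $v_1\le0$. Otherwise, let $m=v_2/v_1$. The time $-b$ serves $v$ if $m\le\frac12\cot b$. The time $\xi-2\pi$ serves $v$ if $m\ge0$ and $\cos\xi+m\sin\xi\ge0$. These two ranges cover every $m$ when $\xi\le\pi/2$. They also do so when $\pi/2<\xi\le\xi_c$, because then
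$$\tfrac12\cot b=\frac1{4\sqrt2}>0.17>-\cot\xi_c\ge-\cot\xi .$$

Lemma 4 now applies. Letting $R\to\infty$ and then $\epsilon\to0$ in Steps 4 and 5 completes the proof. ∎

**Remark 2.** The trade-off (7) depends on the shape of the chief only through $h$. The shape affects only how large the in-plane ellipse must be. Extending a mission from $0.75$ orbit to $1.22$ orbits does not lower the limiting cost at all.

The next section adds the dwell-time requirement and shows that the optimum is attained at a finite range.

## V. The Fuel Cost of a Dwell-Time Condition

Let $w=z\,e+\dot z\,\dot e\in\mathbb R^2$, which is the relative inclination vector up to a fixed similarity [7]. By (1),

$$z(t)=w(t)\cdot e(t),\qquad \mathrm dw=\dot e(t)\,\mathrm du_z. \tag{8}$$

When its jumps are filled in by segments, $w$ traces a planar curve of length at most $J$. The following lemma bounds the length of such a curve.

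**Lemma 5.** Let $0<\tau\le\pi/6$. Let $S$ be a closed subset of the circle that is a union of closed arcs of length $\tau$, and suppose that every closed half circle contains one of these arcs. If a planar curve of length $L$ meets the half-plane $\{w:w\cdot e(\theta)\ge1\}$ for every $\theta\in S$, then $L\ge2\sec\tau$.

*Proof.* Suppose that $\sum\mu_ie(\theta_i)=0$ with $\theta_i\in S$ and $\mu_i\ge0$. Choose a point $w_i$ of the curve in each corresponding half-plane, and number these points in their order along the curve. Summation by parts gives

$$\sum_i\mu_i\le\sum_i\mu_ie(\theta_i)\cdot w_i\le L\max_j\Big\|\sum_{i\le j}\mu_ie(\theta_i)\Big\|. \tag{9}$$

Each of the following two configurations yields the conclusion.

*(a) Three points of $S$ divide the circle into arcs with lengths in $[3\tau,\pi-\tau]$.* These points are the outward normals of a triangle with angles in $[\tau,\pi-3\tau]$. Take its side lengths as the $\mu_i$. Then (9) bounds $L$ from below by the perimeter divided by the longest side.

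Let $\psi\ge\tau$ be the smallest angle, and let $m\in[3\tau/2,\pi/3]$ be the mean of the two smallest angles. The law of sines gives
$$L\ge1+\frac{\cos(m-\psi)}{\cos m}\ge1+\frac{\cos(m-\tau)}{\cos m}\ge1+\frac{\cos(\tau/2)}{\cos(3\tau/2)}=\frac{2\cos\tau}{2\cos\tau-1}\ge2\sec\tau .$$

*(b) Two arcs with endpoints in $S$ have half-lengths $a_1,a_2\le\pi/4$ and midpoints at angular distance $\pi-\Delta$, where $\Delta\ge0$ and $a_1+a_2-\Delta=2\tau$.* Write $\Delta=\Delta_1+\Delta_2$ with $0\le\Delta_i\le a_i$. Choose a unit vector $v$ such that $v$ is at angle $\Delta_1$ from the first midpoint and $-v$ is at angle $\Delta_2$ from the second.

Express $v$ as a nonnegative combination of the endpoints of the first arc, and $-v$ as such a combination for the second arc. The two coefficients of the $i$-th combination add up to
$$\frac{\cos\Delta_i}{\cos a_i}\ge\sec(a_i-\Delta_i).$$

The endpoints of each arc are at most $\pi/2$ apart. Every subsum of the first combination therefore lies within $1/2$ of $v/2$, and every subsum of the second lies within $1/2$ of $-v/2$. Hence all partial sums in (9) have norm at most $1$. Convexity of the secant gives $L\ge2\sec\tau$.

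*One of the two configurations occurs.* Call a component of the complement of $S$ a *gap*. Centering a half circle on a gap shows that its length $\gamma$ is at most $\pi-2\tau$. Each gap is flanked by two arcs of $S$ of length $\tau$, so every angular distance in $[\gamma,\gamma+2\tau]$ occurs between points of $S$. Let $g$ be the largest distance not exceeding $\pi-2\tau$ that occurs in $S$. Then every gap satisfies

$$g\ge\min\{\gamma+2\tau,\ \pi-2\tau\}. \tag{10}$$

To see that $g\ge3\tau$, rotate so that $[-\tau,0]\subset S$. If $S$ meets $[2\tau,\pi-2\tau]$, then some distance in $[3\tau,\pi-2\tau]$ occurs. Otherwise, some gap is longer than $\pi-4\tau$, and (10) gives $g=\pi-2\tau$.

Rotate again so that $0$ and $2\pi-g$ belong to $S$. If $S$ meets $K=[\pi-g+\tau,\pi-\tau]$, then configuration (a) occurs. Otherwise, $K$ lies in a gap $(\theta,\theta+\gamma)$ with $\gamma>g-2\tau$, and (10) forces $g=\pi-2\tau$.

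In that case, the arcs $[0,\theta]$ and $[\theta+\gamma,\pi+2\tau]$ are shorter than $3\tau\le\pi/2$. They satisfy
$$a_1+a_2=\frac{\pi+2\tau-\gamma}2,\qquad \Delta=\frac{\pi-2\tau-\gamma}2\ge0,$$
so configuration (b) occurs. ∎

**Theorem 2.** If Assumptions 1 and 2 hold and $0\le\tau\le\pi/6$, then every $\tau$-inspection has $J\ge2\sec\tau$. Moreover, suppose that either

1. the chief is the sphere and $A=\max\{r_{\min},\sec\tau\}$, or
2. $\tau>0$ and $A=\max\{r_{\min},4\rho/\sin\tau\}$.

Then
$$V(T,\tau,R)=2\sec\tau\qquad\text{for all } T\ge4\pi \text{ and } R\ge2A,$$
and the minimum is attained with a single impulse.

*Proof.* For $\tau=0$, the lower bound is (5). For $\tau>0$, let $S$ be the set of phases of all closed intervals of length $\tau$ contained in $P$. This set is closed. By Lemma 1 and (8), Lemma 5 applies to the curve traced by $w$, and so $J\ge2\sec\tau$.

For the upper bound, define the two unforced orbits

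$$p_\pm(t)=(A\cos t,\ 2A\sin t,\ \pm\sec\tau\cos t). \tag{11}$$

Both satisfy $A\le\|p_\pm\|\le2A$. Follow $p_+$ on $[-3\pi/2,\pi/2]$ and $p_-$ on $[\pi/2,5\pi/2]$. The switch requires one cross-track impulse of magnitude $2\sec\tau$.

The trajectory spends a quarter orbit in each closed octant, and during that time every feature whose normal lies in the octant is lit. The eight arcs are mirror images of one another, and (2) is invariant under the same reflections. It therefore suffices to consider $\nu$ in the first octant, with $p=p_+$ and $t\in[0,\pi/2]$.

In case 1, $\nu\cdot p_+(t)=M\cos(t-t^*)$, where $t^*\in[0,\pi/2]$ and
$$M^2=(A\nu_x+\nu_z\sec\tau)^2+4A^2\nu_y^2\ge\sec^2\tau .$$
The feature is visible for $|t-t^*|\le\tau$. A subinterval of this range of length $\tau$ lies in $[0,\pi/2]$.

In case 2, (2) gives $\nu\cdot p_+(t)-H(\nu)\ge f(t)$, where
$$f(t)=\nu_z(\sec\tau\cos t-1)+\eta\big(A\cos\varphi\cos t+2A\sin\varphi\sin t-\rho\big).$$
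The function $f$ is concave on $[0,\pi/2]$. At $t=\tau$ and $t=2\tau$, the last bracket is at least $A\sin\tau-\rho\ge3\rho$. Hence $f(\tau)\ge0$.

If $f(0)\ge0$, the feature is tracked on $[0,\tau]$. If $f(0)<0$, then $\nu_z(\sec\tau-1)<\rho\eta$, and so
$$f(2\tau)\ge-(1+2\cos\tau)\,\nu_z(\sec\tau-1)+3\rho\eta\ge0 .$$
The feature is then tracked on $[\tau,2\tau]$. ∎

Simulation studies use finitely many features. The next result shows that their optimal costs converge to those of the full surface.

**Corollary 1.** Let Assumptions 1 and 2 hold, and fix finite $T$, $\tau$, and $R$. Let $V_j$ be the infimal cost when only a finite set $\mathcal N_j$ of features must be tracked. If the largest distance from a unit vector to the normals of $\mathcal N_j$ tends to zero, then $V_j\to V(T,\tau,R)$.

*Proof.* Clearly $V_j\le V$. If $\liminf V_j<\infty$, take nearly optimal trajectories along a subsequence that realizes this limit. Shift them by multiples of $2\pi$ into a common bounded time range.

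Their durations are eventually at least $\pi/2$, since otherwise some required feature stays dark. Bounded positions and bounded costs then give bounded velocities in (1). A further subsequence converges uniformly, and its controls converge weakly. The limit has cost at most $\liminf V_j$. Since (3) and the range constraints are closed conditions, the limit is an admissible $\tau$-inspection. ∎

The next section examines how these results depend on Assumption 2.

## VI. Inspection with the Sun Outside the Orbital Plane

Replace the Sun direction by
$$u_s(t)=(\cos\beta\,e(t),\ \sin\beta),\qquad 0<\beta<\pi/2,$$
still without eclipses. A cap around the lower pole is now never lit, and Definition 1 does not require it to be inspected. Let $V_\beta(T,R)$ denote the resulting value for $\tau=0$.

The analysis uses the following classical theorem [10], [11]: *a rectifiable planar curve whose convex hull contains a disk of radius $r$ has length at least $(2+\pi)r$.* The extremal curve is a semicircle with two tangent segments. The trajectory in part 2 below makes $w$ trace that curve.

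**Theorem 3.** If the chief is the sphere and Assumption 1 holds, then

1. $V_\beta(T,R)\ge(2+\pi)(1-R\sin\beta)$ for all $T$ and $R$;
2. $V_\beta(T,R)\le2+\pi$ if $T\ge6\pi$ and $R^2\ge4r_{\min}^2+2$;
3. $V_\beta(T,R)=0$ if $T\ge2\pi$ and $R\ge\max\{13/\sin\beta,\ 4r_{\min}\}$.

In particular, for fixed $T$ and $R$ as in part 2, $V_\beta(T,R)\to2+\pi$ as $\beta\downarrow0$, whereas the value at $\beta=0$ is $2$.

*Proof.* *Part 1.* Assume $R\sin\beta<1$, since otherwise there is nothing to prove. The feature $\nu=(\sin\beta\,e(\varphi),-\cos\beta)$ is lit only at phase $\varphi$. Seeing it at that phase requires $-z\ge1-R\sin\beta$.

This holds for every $\varphi$. By (8), the convex hull of the curve traced by $-w$ contains the disk of radius $1-R\sin\beta$ about the origin. The cited theorem gives the bound.

*Part 2.* Let $(x,y)=r_{\min}(\cos t,2\sin t)$ and
$$z(t)=\begin{cases}\sin t-\cos t,& -\pi/2\le t\le0,\\ -\cos t,&0\le t\le2\pi,\\ -1,&2\pi\le t\le3\pi,\\ \cos t,&3\pi\le t\le5\pi,\\ \cos t+\sin t,&5\pi\le t\le11\pi/2.\end{cases}$$
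The range constraints hold. The control consists of unit impulses at $0$ and $5\pi$ and a unit thrust on $[2\pi,3\pi]$, so $J=2+\pi$.

The trajectory contains a full period of each orbit in (11) with $\tau=0$. A feature with $\nu_z\ge0$ is lit whenever it would be lit for $\beta=0$. It is therefore tracked, by the proof of Theorem 2.

A feature with $\nu_z<0$ that is ever lit is lit at phase $\varphi$. The first, third, and fifth pieces together realize $z\le-1$ at every phase. At such a time with phase $\varphi$, $\nu\cdot p\ge r_{\min}\eta+|\nu_z|\ge1$.

*Part 3.* Let $\kappa=\frac13\sin\beta$ and $A=\max\{4/\sin\beta,\ 1.25\,r_{\min}\}$. The orbit
$$p(t)=A(\cos t,\ 1+2\sin t,\ -2\kappa\sin t)$$
is unforced and satisfies $\sqrt{2/3}\,A\le\|p\|\le3.1A$. The range constraints thus hold. Consider a feature that is lit at some phase.

If $\eta\ge\sin\beta$, the feature is lit at $t=\varphi$, and
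$$\nu\cdot p(\varphi)\ge A\eta\Big(1+\sin^2\varphi-\tfrac53|\sin\varphi|\Big)\ge\tfrac{11}{36}A\sin\beta\ge1 .$$

If $\eta<\sin\beta$, then $\nu_z>\cos\beta$ and the feature is always lit. Let $\mu=\nu_y-\kappa\nu_z$ and $\lambda=\kappa/(1+\kappa)\le\frac12$. Then
$$\begin{aligned}\max_t\nu\cdot p&=A\Big(\kappa\nu_z+\mu+\sqrt{\nu_x^2+4\mu^2}\Big)\ge A\Big(\kappa\nu_z+\lambda\sqrt{\nu_x^2+\mu^2}\Big)\\&\ge A\big(\kappa\nu_z+\lambda(\eta-\kappa\nu_z)\big)=A\lambda(\nu_z+\eta)\ge\tfrac14A\sin\beta\ge1 .\end{aligned}$$

The last assertion follows from parts 1 and 2 and Theorem 2. ∎

**Remark 3.** Parts 1 and 3 show that, for small $\beta$ and $T\ge2\pi$, the keep-in radius needed for a fuel-free inspection of the sphere is of order $h/\beta$. A positive cost is thus forced when the range is short or the Sun is close to the orbital plane.

## VII. Numerical Evaluation

This section evaluates the formulas for the parameters of [4]: a sphere of radius $10$ m, $n=0.001027$ rad/s, $r_{\min}=15$ m, and a keep-in radius of $800$ m. The unit of cost is $nh=1.027$ cm/s. No simulation is involved.

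| Duration | Dwell time | $\Delta v$ | Status |
|---|---|---|---|
| 3217 s | 0 | 25.4 cm/s | lower bound, sharp as $R\to\infty$ |
| 4589 s to 7493 s | 0 | 4.11 cm/s | lower bound, sharp as $R\to\infty$ |
| 9177 s | 0 | 2.05 cm/s | lower bound, sharp as $R\to\infty$ |
| two orbits | 50 s | 2.06 cm/s | minimum, attained within 30 m |
| two orbits | 509 s | 2.37 cm/s | minimum, attained within 30 m |

With at least three orbits available, the cost tends to $5.28$ cm/s as $\beta\downarrow0$. It is positive for $\beta\le0.7^\circ$ and zero for $9.4^\circ\le\beta<90^\circ$.

### A. Results and Discussion

The first row uses the typical episode length reported in [3], where the learned policies spend about $18$ m/s. The two figures are not directly comparable, because those policies start from random states, have bounded thrust, and inspect a finite set of points. The table does show that the deadline alone changes the unavoidable cost by a factor of about twelve.

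The constructions apply unchanged to finite feature sets such as the 99 points of [4]. The lower bounds concern the full surface, and they extend to finite sets only in the limit described by Corollary 1.

## VIII. Conclusion

This paper determines the fuel needed for complete illuminated inspection of a smooth convex chief under Clohessy–Wiltshire dynamics, with a free initial state and starting time. For a Sun in the orbital plane, a resonance with the cross-track motion rules out inspection by coasting. The trade-off between time and fuel is given by (7) in the limit of a large keep-in radius. With two orbits and enough room, a dwell time of at most one twelfth of an orbit multiplies the minimum by $\sec(nt_d)$. For a sphere and a fixed keep-in radius, the cost is discontinuous when the Sun leaves the plane.

Several extensions remain open. They include dwell times beyond one twelfth of an orbit, the combined effect of a short deadline and a positive dwell time, and the exact cost at intermediate Sun elevations. Prescribed initial states, eclipses, and limits on the incidence angle would bring the model closer to flight conditions.
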